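# Exact Discretization Exponents for Linear Set Encoders on Random Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate models that accept scattered sensors usually begin by pooling the readings into a few weighted sums. We determine how much accuracy this step costs. We consider a periodic scalar $C^s$ state in dimension $D$, observed without noise at $N$ independent uniform locations. Each query is answered from $H$ sums whose kernels depend only on position. We prove that the best worst-case pointwise error, over all kernels and decoders and at any sufficiently small fixed failure probability, is $N^{-1/\gamma+o(1)}$. The number $\gamma=\gamma(D,H,s)$ is the value of an explicit lattice-point problem. For $C^2$ states we determine the error up to constants. It is $N^{-2/(D+2)}$ for $H\le D-2$, $(N\log N)^{-2/(D+2)}$ for $H=D-1$, $N^{-2/(D+1)}$ for $H=D$, and $N^{-2/D}$ for $H>D$. The lower bounds require no positivity, boundedness or smoothness of the kernels, and so cover both SetConv and position-based multi-head attention.

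## 1 Introduction

A surrogate for a physical system often has no control over where its sensors lie. Set convolutions (SetConv; Gordon et al., 2020) and cross-attention deal with this in the same way: they weight each observation by its position and add up the results. Information lost in these sums cannot be recovered by later layers.

Verma, Chen and Chung (2026) study this loss for the Latent Twin Operator (LTO). For $C^2$ states and a Gaussian SetConv, they bound the discretization error by $O(N^{-2/(3D)})$ on quasi-uniform contexts. For independent uniform contexts they state the rate $O((\log N/N)^{2/(3D)})$. They also observe that learned attention does better in one experiment, and they leave a rate for attention encoders open.

Two changes could improve their bound: a better kernel, or several kernels read by the same query. For independent uniform contexts, we find the limit of both. Our contributions are as follows.

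- We determine the optimal exponent for every dimension $D$, integer smoothness $s\ge2$ and number $H$ of kernels. The lower bound allows arbitrary Borel kernels and a decoder that knows every sensor location.
- For $C^2$ states we determine the optimal error up to constants. In the plane, where the LTO exponent is $1/3$, one, two and three kernels give exactly the orders $(N\log N)^{-1/2}$, $N^{-2/3}$ and $N^{-1}$.
- We give explicit kernels attaining these rates. Some are strongly anisotropic, although the problem has no preferred coordinate.

Section 2 states the results, and Section 3 compares them with earlier work. Section 4 computes examples, and Section 5 discusses the assumptions. The proofs are in Appendix A.

## 2 Linear Set Encoders

Let $\Omega=\mathbb R^D/\mathbb Z^D$. A state $u:\Omega\to\mathbb R$ is observed at context locations $c=(c_1,\dots,c_N)$ and is to be recovered at a query $x$.

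**Definition 2.1 (Linear set encoder).** An encoder with $H$ channels is a Borel map $\phi:\Omega\to\mathbb R^H$, which may depend on $x$ and $N$ but not on $c$ or $u$. Its output is
$$z(u)=\sum_{j=1}^N\phi(c_j)\,u(c_j).$$
A decoder is any real-valued function $d(c,z)$.

**Architectures covered.** The decoder knows $c$, so it can compute density channels and softmax denominators. A softmax head with position-based score $q(x)^\top k(c_j)$ and values $u(c_j)$ is therefore one channel. This includes the attention variant of the LTO. The SetConv signal at one grid node is also one channel. A network of any depth whose output at $x$ depends on the signal at $H$ grid nodes is thus a decoder for an $H$-channel encoder.

**Assumption 2.2 (Regularity and sampling).** The $c_j$ are independent and uniform on $\Omega$. For an integer $s\ge2$, the state belongs to
$$\mathcal K=\{u\in C^s(\Omega):\|\partial^\alpha u\|_\infty\le1\text{ for }|\alpha|\le s\}.$$

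Fix a failure probability $p$. The error of an encoder and the optimal error are
$$e_\phi(c)=\inf_d\sup_{u\in\mathcal K}|d(c,z(u))-u(x)|,\qquad
\epsilon_H(N)=\inf\{\epsilon:\ \mathbb P(e_\phi>\epsilon)\le p\text{ for some }\phi\}.$$

**Explicit discretization error.** For $a\in[1/s,1]^D$, list the numbers $a\cdot\alpha$, $\alpha\in\mathbb N_0^D\setminus\{0\}$, with multiplicity as $\lambda_1(a)\le\lambda_2(a)\le\cdots$. Define
$$\gamma=\min_{a\in[1/s,1]^D}\Big\{\sum_{i=1}^Da_i+2\big(1-\lambda_H(a)\big)_+\Big\}.\tag{1}$$

The two terms come from pooling over a box with sides $\epsilon^{a_i}$. It takes about $\epsilon^{-\sum a_i}$ sensors to place one in the box. With $H$ channels, the $H$ largest Taylor monomials on the box can be reproduced exactly. The next has size $\epsilon^{\lambda_H(a)}$, and averaging it down to $\epsilon$ takes $\epsilon^{-2(1-\lambda_H(a))_+}$ sensors in the box. Our main result says that no encoder has a better exponent than the best box.

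**Theorem 2.3 (Optimal exponent).** There is $p_H>0$, depending only on $H$, such that under Assumption 2.2, for each fixed $p\in(0,p_H]$,
$$N^{-1/\gamma-o(1)}\le\epsilon_H(N)\le O\big(N^{-1/\gamma}\big)\qquad(N\to\infty).$$

**Theorem 2.4 (Optimal order for $C^2$ states).** If in addition $s=2$, then
$$\epsilon_H(N)\asymp\begin{cases}
N^{-2/(D+2)},&H\le D-2,\\
(N\log N)^{-2/(D+2)},&H=D-1,\\
N^{-2/(D+1)},&H=D,\\
N^{-2/D},&H\ge D+1.
\end{cases}$$
These orders are attained by nonnegative kernels, and hence by $H$ softmax heads if masking and arbitrary position scores are allowed.

**Corollary 2.5 (All queries at once).** Under Assumption 2.2, there are query-dependent $H$-channel encoders whose error is $O((\log N/N)^{1/\gamma})$ at all queries simultaneously, with probability at least $1-1/N$. The exponent $1/\gamma$ cannot be increased.

**Corollary 2.6 (Saturation).** The exponent $1/\gamma$ equals $s/D$ if $H\ge\binom{D+s-1}{D}$, and is strictly smaller otherwise.

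**Strategy of the lower bound.** Kernel values may range over arbitrarily many orders of magnitude, as in hard attention. The channels then need not concentrate, and the decoder may combine them in a way that depends on the whole sample.

We therefore study the space of polynomial moments that the decoder can produce. With probability bounded below, this space is stable in a square-summed sense under deletion of single sensors (Lemma A.2). This lets us compare each sensor with a subspace independent of it. The problem then reduces to a deterministic integral (Proposition A.4), which we bound by degenerating polynomials to monomials (Proposition A.6).

## 3 Related Work

The closest result is the single-kernel upper bound of Verma et al. (2026). Gao et al. (2025) also give error estimates for a normalized kernel with random centers. When all sample values are available, moving least squares attains the exponent $s/D$ on random points (Krieg and Sonnleitner, 2020; Tapiro-Moshe et al., 2026). Our upper bounds use the same idea with only some of the monomials reproduced. We know of no earlier determination of the rates between one kernel and the full polynomial system.

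For attention, Cole et al. (2026) bound the sampling error of a given network relative to its continuum limit. Young (2026) proves that attentive neural processes cannot represent generic Gaussian process posterior means. Yu et al. (2025) show that, with bounded weights, too few heads force large parameter counts on retrieval tasks. Our bounds concern the rate in $N$ and hold at any parameter count.

The proofs borrow hypercontractivity (O'Donnell, 2014) and the random sampling argument of Clarkson and Shor (1989). Bounding a log canonical threshold through a monomial degeneration follows de Fernex, Ein and Mustață (2004).

## 4 Examples

**One dimension.** Here $\lambda_H(a)=Ha$, so $1/\gamma=\min(H,s)$. Each channel adds one order of convergence until the smoothness is exhausted.

**Two dimensions.** The second term of (1) can be taken to vanish. Indeed, if $\lambda=\lambda_H(a)<1$, the objective is a convex combination of $(a_1+a_2)/\lambda$ and $2$. The vector with entries $\min(a_i/\lambda,1)$ does at least as well and has $\lambda_H\ge1$. So $\gamma$ is the least $a_1+a_2$ for which the triangle $\{\alpha\ge0:a\cdot\alpha<1\}$ contains at most $H$ lattice points. For $s=3$ this gives the following values.

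| $H$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| optimal $a$ | $(1,1)$ | $(\frac12,1)$ | $(\frac12,\frac12)$ | $(\frac12,\frac12)$ | $(\frac13,\frac12)$ | $(\frac13,\frac13)$ |
| exponent $1/\gamma$ | $1/2$ | $2/3$ | $1$ | $1$ | $6/5$ | $3/2$ |

The fourth channel does not improve the exponent. If $a_1\le a_2$ and $a_1+a_2<1$, the triangle already contains the five points $(0,0),(1,0),(0,1),(2,0),(1,1)$.

**Three dimensions.** For $C^2$ states, one to four channels give $N^{-2/5}$, $(N\log N)^{-2/5}$, $N^{-1/2}$ and $N^{-2/3}$. The LTO exponent is $2/9$.

## 5 Discussion and Limitations

The results concern reconstruction from random contexts, with the worst state chosen after the context is drawn. They do not bound the latent evolution error, and structured sensor layouts can behave differently. Definition 2.1 also excludes scores that depend on observed values, nonlinear value embeddings and self-attention between sensors.

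Some restriction on $p$ is necessary. Take $D=H=1$, $s=2$, $x=0$, and $\phi(y)=1/|y|$ on $0<|y|\le1/N$. With probability tending to $e^{-2}$, this window contains exactly one sensor on each side of the query. The normalized channel is then the linear interpolant, and its error is $O(N^{-2})$.

## 6 Conclusion and Future Work

On random contexts, the number of kernels read by a query fixes the best discretization exponent through (1). Three questions remain open: the exact subpolynomial factors for $s\ge3$, the worst-case rates over quasi-uniform contexts, and whether value-dependent scores can do better.

## A Appendix: Deferred Proofs

We take $x=0$ and identify $\Omega$ with $Q=[-\frac12,\frac12)^D$. Constants $C$ depend only on $D,H,s$.

### A.1 The construction

**Proposition A.1 (Box kernels).** For $1\le t\le N/C$, some encoder satisfies $e_\phi\le C(t/N)^{1/\gamma}$ with probability at least $1-Ce^{-t}$. For $s=2$ it can be taken nonnegative.

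**Proof.** Let $a$ minimize (1), and put
$$\lambda=\min(1,\lambda_H(a)),\qquad\Lambda=\{\alpha\in\mathbb N_0^D:a\cdot\alpha<\lambda\}.$$
Then $0\in\Lambda$, $|\Lambda|\le H$, and $|\alpha|<s$ on $\Lambda$. Set $\epsilon=(C_0t/N)^{1/\gamma}\le1$, with $C_0\ge1$ chosen below. Write $\tilde y_i=y_i/\epsilon^{a_i}$ and $R=\{y:\tilde y\in Q\}$. The expected number of sensors in $R$ is $n=C_0t\,\epsilon^{-2(1-\lambda)}$.

Choose polynomials $g_\alpha$ of degree less than $s$ with $\int_Qg_\alpha(y)y^\beta\,dy=\delta_{\alpha\beta}$ for $|\beta|<s$. Define
$$\phi_\alpha(y)=n^{-1}g_\alpha(\tilde y)\mathbf 1_R(y),\qquad M_{\beta\alpha}=\sum_j\phi_\alpha(c_j)\,\tilde c_j^{\,\beta}\qquad(\alpha\in\Lambda,\ |\beta|<s).$$
Each $M_{\beta\alpha}$ has mean $\delta_{\alpha\beta}$ and variance at most $C/n$, and its summands are bounded by $C/n$. By Bernstein's inequality, for large $C_0$ and with probability at least $1-Ce^{-t}$, the box contains at most $2n$ sensors and
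$$|M_{\beta\alpha}-\delta_{\alpha\beta}|\le C_1\sqrt{t/n}=C_1C_0^{-1/2}\epsilon^{1-\lambda},$$
where $C_1$ is independent of $C_0$.

For large $C_0$ we can therefore solve $(Mb)_\beta=\delta_{\beta0}$, $\beta\in\Lambda$, with $|b|\le2$. The weights $w_j=b\cdot\phi(c_j)$ satisfy $\sum|w_j|\le C$ and $\sum_jw_jc_j^\beta=\delta_{\beta0}$ for $\beta\in\Lambda$. For the other $\beta$ with $|\beta|<s$,
$$\Big|\sum_jw_jc_j^\beta\Big|\le C\epsilon^{a\cdot\beta}\epsilon^{1-\lambda}\le C\epsilon.$$
On $R$, each $u\in\mathcal K$ differs from its Taylor polynomial of degree $s-1$ by at most $C\epsilon$. Hence $|b\cdot z(u)-u(0)|\le C\epsilon$.

For $s=2$ we have $g_0=1$ and $g_{e_i}(y)=12y_i$. The kernels then have the same span as the corresponding nonnegative functions $\mathbf 1_R$ and $(1+\tilde y_i)\mathbf 1_R$. ∎

### A.2 Reduction to an integral

**Lemma A.2 (Stability under deletion).** Let $B_1,\dots,B_N$ be real matrices of equal size with $H$ columns, and let $\xi$ be uniform on $\{0,1\}^N$. Let $\Pi$ be the range of $A=\sum_i\xi_iB_i$, and let $\Pi_j$ be the range of $A-\xi_jB_j$. Put $p_0=9^{-H}/8$ and $K=4H/p_0$. With probability at least $p_0$,
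$$\sum_j\operatorname{dist}(v,\Pi_j)^2\le K|v|^2\quad\text{for all }v\in\Pi.\tag{2}$$

**Proof.** Let $r\le H$ be the largest rank of $A$ over all $\xi$. We may assume $r\ge1$. Let $V$ and $V_j$ be the matrices of $r\times r$ minors of $A$ and $A-\xi_jB_j$. Use the Frobenius norm, and put $\sigma^2=\mathbb E\|V\|^2>0$.

The entries of $V$ have degree at most $H$ in $\xi$. Bonami's lemma states that $\mathbb Eg^4\le9^H(\mathbb Eg^2)^2$ for every such function $g$ (O'Donnell, 2014, Ch. 9). Minkowski's inequality then gives $\mathbb E\|V\|^4\le9^H\sigma^4$. By Paley–Zygmund, $\|V\|^2\ge\sigma^2/2$ with probability at least $2p_0$. The Walsh expansion gives
$$\mathbb E\sum_j\|V-V_j\|^2=2\sum_{I\subset\{1,\dots,N\}}|I|\,\|\widehat V(I)\|^2\le2H\sigma^2.$$
By Markov's inequality, with probability at least $p_0$ we have both $V\ne0$ and
$$\sum_j\|V-V_j\|^2\le K\|V\|^2.$$

On this event $\dim\Pi=r$. Let $n$ be a unit vector orthogonal to $\Pi_j$. Contraction of $r$-vectors with $n$ has norm at most one, and it annihilates the columns of $V_j$, which lie in $\bigwedge^r\Pi_j$. The columns of $V$ lie on the line $\bigwedge^r\Pi$, where contraction multiplies norms by $|\mathrm{proj}_\Pi n|$. Hence $|\mathrm{proj}_\Pi n|\,\|V\|\le\|V-V_j\|$. Maximizing over $n$ gives
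$$\operatorname{dist}(v,\Pi_j)\le|v|\,\|V-V_j\|/\|V\|\qquad(v\in\Pi),$$
and (2) follows. ∎

Inequality (2) allows a bounded number of deletions to have a large effect. The next lemma handles them. Fix $\tau\in(0,1)$. In a finite family of vectors $g_i\in\mathbb R^H$, call the index $j$ *dominant* if, for some $b$,
$$(b\cdot g_j)^2\ge\tau\sum_i(b\cdot g_i)^2>0.$$

**Lemma A.3 (Deleting a dominant sensor).** Let $g_i=g(c_i)$ with $g$ Borel, and let $c_{-j}$ be the context without $c_j$. If $\mathcal B$ is a symmetric Borel set of $(N-1)$-tuples with probability at most $q$, then
$$\mathbb P(\text{some dominant }j\text{ has }c_{-j}\in\mathcal B)\le4\sqrt{Hq/\tau}.$$

**Proof.** The orthogonal projection onto $\{(b\cdot g_i)_i:b\in\mathbb R^H\}$ has trace at most $H$. Its diagonal entry at a dominant index is at least $\tau$. So any family has at most $H/\tau$ dominant indices. Dominance also persists when other indices are deleted.

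Call $i$ *nearly dominant* if it is dominant after the deletion of some one other index. Keep each index independently with probability $1/2$. A nearly dominant index is then kept and dominant with probability at least $1/4$. So any family has at most $4H/\tau$ nearly dominant indices.

Let $c_0$ be a fresh sensor. Let $\pi(c_{-j})$ be the conditional probability that index $0$ is dominant in $(c_0,c_{-j})$. For every $j$, this event makes $0$ nearly dominant in $(c_0,\dots,c_N)$. By exchangeability,
$$\mathbb E\max_j\pi(c_{-j})\le\frac{4H}{\tau N}.$$
Moreover, $\pi(c_{-j})$ is the conditional probability, given $c_{-j}$, that $j$ is dominant in $c$. For any $t>0$, the probability in the lemma is therefore at most
$$\mathbb P\Big(\max_j\pi(c_{-j})>\frac tN\Big)+\sum_j\frac tN\,\mathbb P(c_{-j}\in\mathcal B)\le\frac{4H}{\tau t}+tq.$$
Minimize over $t$. ∎

Let $\mathcal A=\{\alpha:1\le|\alpha|<s\}$ and $m(y)=(y^\alpha)_{\alpha\in\mathcal A}$. For $0<\epsilon\le8^{-s}$, put $L=\epsilon^{1/s}$, $W=[-L,L]^D$, and
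$$J(\epsilon)=\sup_S\int_W\frac{\epsilon^2}{\epsilon^2+\operatorname{dist}(m(y),S)^2}\,dy,$$
where $S$ ranges over linear subspaces of $\mathbb R^{\mathcal A}$ of dimension at most $H-1$.

**Proposition A.4 (Lower bound for arbitrary kernels).** There are $p_H>0$ and $\eta=\eta(D,H,s)>0$ such that, if $N\ge2$ and $NJ(\epsilon)\le\eta$, every encoder satisfies $\mathbb P(e_\phi>\eta\epsilon)>p_H$.

**Proof.** Suppose that $\mathbb P(e_\phi>\eta\epsilon)\le p_H$. Fix a smooth $\psi:\mathbb R^D\to[0,1]$ supported in $(-\frac14,\frac14)^D$ and equal to one on $[-\frac18,\frac18]^D$. Define
$$f(y)=\psi(y)\big(1,\,m(y)/\epsilon\big),\qquad A=\sum_jf(c_j)\phi(c_j)^\top,\qquad e_0=f(0)=(1,0).$$
Let $\Pi$ be the range of $A$, and let $\Pi_j$ be the range when term $j$ is omitted. Call a subspace *aligned* if its distance from $e_0$ is at most $1/2$.

*Step 1: consequences of a small error.* Smolyak's lemma states that a linear functional on a symmetric convex class is optimally recovered from finitely many linear measurements by a linear rule (Novak and Woźniakowski, 2008, Ch. 4). So if $e_\phi(c)\le\eta\epsilon$, there is $b\in\mathbb R^H$ such that the weights $w_j=b\cdot\phi(c_j)$ satisfy
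$$\Big|\sum_jw_ju(c_j)-u(0)\Big|\le\eta\epsilon\qquad(u\in\mathcal K).$$
The coordinates of $f$ and the function $\psi(\cdot/L)$ belong to $(C/\epsilon)\mathcal K$. For small $\eta$, with $v=Ab=\sum_jw_jf(c_j)$, it follows that
$$|v-e_0|\le\tfrac14,\qquad\Sigma:=\sum_{c_j\in W}|w_j|\ge\tfrac34.\tag{3}$$
In particular, $\Pi$ is aligned with probability at least $1-p_H$.

The set $U=\{|y_1|\le\frac14\}$ has measure $1/2$, and $f$ vanishes outside it. The event $c_j\notin U$ is independent of $\Pi_j$ and forces $\Pi=\Pi_j$. Hence
$$\mathbb P(\Pi_j\text{ is not aligned})\le2p_H.\tag{4}$$

*Step 2: stability.* Generate each $c_j$ by letting a fair bit choose between a uniform point of $U$ and a uniform point of its complement. Conditionally on these points, Lemma A.2 applies to $A$. So (2) holds with probability at least $p_0$.

Put $\rho_j=\operatorname{dist}(f(c_j),\Pi_j)$. Since $v-w_jf(c_j)\in\Pi_j$, (2) and (3) imply
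$$\sum_jw_j^2\rho_j^2=\sum_j\operatorname{dist}(v,\Pi_j)^2\le2K.\tag{5}$$

*Step 3: aligned deletions carry little weight.* Let $I$ be the set of $j$ such that $c_j\in W$ and $\Pi_j$ is aligned. An aligned $\Pi_j$ contains a vector $(1,h)$ with $|h|\le1$. Thus $S_j=\{\mu:(0,\mu)\in\Pi_j\}$ has dimension at most $H-1$.

For $j\in I$, write the point of $\Pi_j$ nearest to $f(c_j)=(1,m(c_j)/\epsilon)$ as $(t,th+\mu)$ with $\mu\in S_j$. Then $|t|\le1+\rho_j$, so $\operatorname{dist}(m(c_j),S_j)\le\epsilon(1+2\rho_j)$. Consequently
$$\min(1,\rho_j^{-2})\le\frac{10\,\epsilon^2}{\epsilon^2+\operatorname{dist}(m(c_j),S_j)^2}.$$
Because $\Pi_j$ is independent of $c_j$, the sum $Y=\sum_{j\in I}\min(1,\rho_j^{-2})$ has mean at most $10NJ(\epsilon)\le10\eta$. Hence $Y\le1/(32K)$ outside an event of probability at most $320K\eta$. In that case every term of $Y$ equals $\rho_j^{-2}$. Cauchy–Schwarz and (5) then give
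$$\sum_{j\in I}|w_j|\le\sqrt{2KY}\le\tfrac14.\tag{6}$$

*Step 4: the remaining sensors.* With probability at least $p_0-p_H-320K\eta$, there is $b$ satisfying (3), (5) and (6). If $\Pi_j$ is not aligned, then $\operatorname{dist}(v,\Pi_j)\ge1/4$. By (5), there are at most $32K$ such indices. By (3) and (6), those with $c_j\in W$ have total absolute weight at least $2\Sigma/3$. One of them therefore has $|w_j|\ge\Sigma/(48K)$.

This index is dominant for $g=\phi\mathbf 1_W$ and $\tau=(48K)^{-2}$. Lemma A.3 and (4) yield
$$p_0-p_H-320K\eta\le4\sqrt{2Hp_H/\tau}.$$
The numbers $p_0,K,\tau$ depend only on $H$, so this fails for small $p_H$ and $\eta$. ∎

### A.3 Bounding the integral

This subsection is not needed for Theorem 2.4. Its first lemma combines known results.

**Lemma A.5 (Integrability).** Let $F_1,\dots,F_k$ be real polynomials in $n$ variables that vanish at $0$. Suppose that, for some positive integer weights on the variables, the lowest-weight part of each $F_i$ is a monomial $x^{\beta_i}$. Put
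$$\theta_*=\min\Big\{\sum_la_l:\ a\ge0,\ a\cdot\beta_i\ge1\text{ for all }i\Big\}.$$
Then $(\max_i|F_i|)^{-\theta}$ is integrable near $0\in\mathbb R^n$ for $0<\theta<\theta_*$.

**Proof.** The complex log canonical threshold is the supremum of $\theta$ for which $(\max|F_i|)^{-2\theta}$ is integrable near $0\in\mathbb C^n$. For the monomials $x^{\beta_i}$ it equals $\theta_*$ (Howald, 2001). It is lower semicontinuous under locally uniform convergence of the functions (Demailly and Kollár, 2001). Rescaling the variables according to their weights, and each $F_i$ by a constant, preserves the threshold and makes $F_i$ converge to $x^{\beta_i}$. So the threshold of $(F_i)$ is at least $\theta_*$.

We pass to $\mathbb R^n$ as in Saito (2007, Cor. 2). Take a log resolution of the ideal $(F_i)$ defined over $\mathbb R$. Near each real point above $0$, the pullback of $\max|F_i|$ is comparable to a monomial $\prod|v_l|^{m_l}$, and the Jacobian to a monomial $\prod|v_l|^{h_l}$. Complex integrability forces $\theta m_l<h_l+1$ for all $l$. This is also the condition for real integrability in that chart. ∎

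**Proposition A.6 (Uniform integral bound).** As $\epsilon\to0$, $J(\epsilon)\le\epsilon^{\gamma-o(1)}$.

**Proof.** Let $\mathcal P$ be the compact set of orthogonal projections of $\mathbb R^{\mathcal A}$ whose kernel has dimension at most $H-1$. Fix a rational $\lambda\in[0,1]$, and put
$$G(P,\epsilon)=\{y\in W:|Pm(y)|\le\epsilon^\lambda\}.$$
We first prove that
$$\sup_{P\in\mathcal P}|G(P,\epsilon)|\le\epsilon^{\gamma-2(1-\lambda)-o(1)}.\tag{7}$$
For $\lambda=0$ this follows from $|W|=2^D\epsilon^{D/s}$ and $\gamma\le D/s+2$. Assume $\lambda>0$.

*Step 1: selecting a curve of projections.* We use standard semialgebraic facts: cell decomposition, quantifier elimination, semialgebraic choice and Puiseux expansion (Bochnak et al., 1998). Volume need not be semialgebraic in parameters, so we introduce a substitute.

For semialgebraic $G\subset Q$, let $G^\ell\subset\mathbb R^{D-1}$ be the set over which the last-coordinate fibre of $G$ has length at least $\ell$. Define
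$$T_1(G)=|G|,\qquad T_D(G)=\sup_{0<\ell\le1}\ell\,T_{D-1}(G^\ell).$$
Since $|G|=\int_0^1|G^\ell|\,d\ell$, induction gives
$$T_D(G)\le|G|\le C_\zeta\,T_D(G)^\zeta\qquad(0<\zeta<1).\tag{8}$$
In a semialgebraic family, fibre lengths are sums of boundedly many differences of semialgebraic endpoints. Hence $T_D(G(P,\epsilon))$ is semialgebraic in $(P,\epsilon)$.

Its supremum over $P$ is positive and semialgebraic, so it is comparable to $\epsilon^\kappa$ for some $\kappa$. Choose a semialgebraic curve $P(\epsilon)$ attaining at least half the supremum. By (8),
$$|G(P(\epsilon),\epsilon)|\gtrsim\epsilon^\kappa,\qquad\sup_P|G(P,\epsilon)|\le\epsilon^{\kappa-o(1)}.$$
To prove (7), it remains to show that $\kappa\ge\gamma-2(1-\lambda)$.

Choose a positive integer $k$ such that $P(t^k)$ extends analytically to $t=0$ and both $k_1=k/s$ and $k_2=k\lambda$ are integers. Let $\tilde P(t)$ be the Taylor polynomial of $P(t^k)$ of degree $k_2$. Then $\tilde P(0)\in\mathcal P$.

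*Step 2: degeneration to monomials.* Give $y_i$ weight $s^{i-1}$ and $t$ weight $s^D$. The monomials $y^\alpha$, $\alpha\in\mathcal A$, have distinct weights, all below that of $t$. By Gaussian elimination, the range of $\tilde P(0)$ has a basis $(\nu_\alpha)_{\alpha\in\mathcal A'}$ such that $\nu_\alpha\cdot m(y)$ has lowest-weight part $y^\alpha$. Here $\mathcal A'\subset\mathcal A$ omits at most $H-1$ indices. The polynomial
$$q_\alpha(y,t)=\nu_\alpha\cdot\tilde P(t)m(y)$$
has the same lowest-weight part.

Apply Lemma A.5 to the polynomials
$$t^{k_1k_2},\qquad y_i^{k_2}\ \ (1\le i\le D),\qquad q_\alpha^{k_1}\ \ (\alpha\in\mathcal A').$$
All are $O(r^{k_1k_2})$ on the set
$$\{(y,t):r/2\le t\le r,\ y\in G(P(t^k),t^k)\}.$$
This set has volume $\gtrsim r^{1+k\kappa}$ and shrinks to the origin as $r\to0$. Integrability for every $\theta<\theta_*$ therefore forces $k_1k_2\theta_*\le1+k\kappa$.

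Multiply a minimizer in the definition of $\theta_*$ by $k_1k_2$. Its $t$-coordinate becomes at least $1$, so its $y$-coordinates $a'_i$ satisfy
$$\sum_ia_i'\le k\kappa,\qquad a_i'\ge k_1,\qquad a'\cdot\alpha\ge k_2\quad(\alpha\in\mathcal A').$$
Set $a_i=\min(1,a_i'/k)\in[1/s,1]$. Since $\lambda\le1$, we have $a\cdot\alpha\ge\lambda$ for $\alpha\in\mathcal A'$, and also for $|\alpha|\ge s$. At most $H-1$ nonzero indices remain, so $\lambda_H(a)\ge\lambda$. By (1), $\gamma\le\kappa+2(1-\lambda)$. This proves (7).

*Step 3: summation.* For small $\epsilon$ we have $|m(y)|\le1$ on $W$. Fix an integer $n\ge1$. For $0\le i<n$, consider the layer
$$\epsilon^{(i+1)/n}<\operatorname{dist}(m(y),S)\le\epsilon^{i/n}.$$
On it the integrand of $J$ is at most $\epsilon^{2-2(i+1)/n}$. By (7), each layer contributes at most $\epsilon^{\gamma-2/n-o(1)}$, uniformly in $S$. The set where the distance is at most $\epsilon$ contributes at most $\epsilon^{\gamma-o(1)}$. Since $n$ is arbitrary, the proposition follows. ∎

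### A.4 The main results

**Proof of Theorem 2.3.** The upper bound is Proposition A.1 with $t$ a large constant depending on $p$. For the lower bound, fix $0<\gamma'<\gamma$ and put $\epsilon=N^{-1/\gamma'}$. Proposition A.6 gives $NJ(\epsilon)\to0$. By Proposition A.4, $\epsilon_H(N)\ge\eta N^{-1/\gamma'}$ for large $N$. ∎

**Proof of Theorem 2.4.** Here $m(y)=y$ and $L=\sqrt\epsilon$. Always $J(\epsilon)\le C\epsilon^{D/2}$. For $H\le D$, enlarge $S$ to dimension $H-1$ and put $r=D+1-H$. Integrating along $S$ first gives
$$J(\epsilon)\le CL^{H-1}\int_{v\in\mathbb R^r,\ |v|\le\sqrt DL}\frac{\epsilon^2\,dv}{\epsilon^2+|v|^2}\le C\begin{cases}
\epsilon^{(D+1)/2},&r=1,\\
\epsilon^{(D+2)/2}\log(1/\epsilon),&r=2,\\
\epsilon^{(D+2)/2},&r\ge3.
\end{cases}$$
Proposition A.4 now gives all four lower bounds.

For the upper bounds, $a=(\frac12,\dots,\frac12)$ shows that $\gamma\le(D+2)/2$ always, and that $\gamma\le D/2$ when $H>D$. The choice $a=(\frac12,\dots,\frac12,1)$ shows that $\gamma\le(D+1)/2$ when $H=D$. Proposition A.1 thus covers every case except $H=D-1$.

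In that case write $y=(y',y'')\in\mathbb R^{D-2}\times\mathbb R^2$. We use Shepard's inverse-square weights in the last two coordinates:
$$\omega(y)=|y''|^{-2}\,\mathbf 1\{|y'|_\infty\le L,\ \epsilon^{3/4}\le|y''|\le L\},\qquad Z=\int\omega=\tfrac\pi2(2L)^{D-2}\log(1/\epsilon).$$
Choose small $\epsilon$ with $NZ\epsilon^2=1$, so that $\epsilon\asymp(N\log N)^{-2/(D+2)}$. Put $h(y)=(1,y'/L)\in\mathbb R^{D-1}$ and $\phi=\epsilon^2\omega h$.

The matrix $M=\sum_jh(c_j)\phi(c_j)^\top$ has mean $\operatorname{diag}(1,\frac13,\dots,\frac13)$. Its entries have variance at most $N\epsilon^4\int\omega^2\le\epsilon^{1/2}$. The entries of $\sum_jc_j''\phi(c_j)^\top$ have mean zero by symmetry, and variance at most $N\epsilon^4\int\omega^2|y''|^2=\epsilon^2$.

By Chebyshev's inequality, for large $N$ and with probability at least $1-p$, the system $Mb=(1,0,\dots,0)^\top$ has a bounded solution, and the weights $w_j=b\cdot\phi(c_j)$ satisfy
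$$\sum w_j=1,\qquad\sum w_jc_j'=0,\qquad\Big|\sum w_jc_j''\Big|=O(\epsilon),\qquad\sum|w_j|\le CM_{11}\le C.$$
Taylor's theorem gives error $O(\epsilon+L^2)=O(\epsilon)$. Replacing $y_i'/L$ by $1+y_i'/L$ makes the kernels nonnegative without changing their span. ∎

**Proof of Corollary 2.5.** Apply Proposition A.1 at each node of a grid of mesh $N^{-1/\gamma}$, with $t$ a large multiple of $\log N$, and take a union bound. Answer each query with the encoder and decoder of its nearest node. States are Lipschitz, so this adds $O(N^{-1/\gamma})$ to the error. Optimality follows from Theorem 2.3 at a single query. ∎

**Proof of Corollary 2.6.** The objective in (1) is at least $D/s$. Equality holds exactly when $a=(1/s,\dots,1/s)$ and $\lambda_H(a)\ge1$. For this $a$, the latter condition says that $H\ge|\mathcal A|+1=\binom{D+s-1}{D}$. ∎
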